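# Linear Representations of Matroids on Posets of Small Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Dilworth embedding places every matroid on a partially ordered set inside a classical matroid. We ask for which posets the classical matroid can always be chosen to be representable over a given field $K$. For posets of width at most five, this happens exactly when the width is at most $|K|+1$ and two posets, with eight and ten elements, are avoided. A representation can then be built greedily, and the representations over a finite field are counted by a product formula. The result settles the question for all posets when $|K|\le 4$. We also settle it for forests and interval orders over every field. Posets of width at least seven always fail. General posets of width six over larger fields remain open, and we show that they involve a further obstruction.

## 1 Introduction

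Matroids abstract linear dependence, and a basic question about any version of them is how far the abstraction departs from linear algebra. The version considered here has a partially ordered ground set $P$ and assigns ranks only to the ideals of $P$. It goes back to Faigle's geometries on posets [8] and includes the distributive supermatroids of [6]. It has reappeared as unbounded matroids [2] and, for disjoint unions of chains, as matricubes [1]. Faigle and Fujishige [9] obtained these structures within their model of $\mathcal H$-matroids. They showed by a Dilworth embedding that each of them is the restriction of a classical matroid on the same ground set.

The more comparabilities $P$ has, the fewer ranks of this classical matroid are prescribed. So the order alone may guarantee an embedding into a matroid that is representable over a field $K$. We then call $P$ *$K$-linear*. The problem of determining the $K$-linear posets seems not to have been considered.

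Some cases are known in other languages. For an antichain the problem is classical (*cf.* [14]). For disjoint chains it asks which tables of dimensions are realized by flags of subspaces. Eriksson and Linusson [7] conjectured that all their permutation arrays are so realized. For three flags this follows from work of Shapiro, Shapiro and Vainshtein [16], and Ke and Chen [12] have recently given a construction over an arbitrary field. Together with the Dilworth embedding, this is essentially the case of width three, for which we claim no novelty. Billey and Vakil [3] showed that realizability fails for four flags.

We determine where the boundary lies in widths four and five. Let $B_3$ be the disjoint union of four two-element chains, and $B_4$ the disjoint union of a two-element chain and an eight-element crown. We prove that a poset of width at most five is $K$-linear if and only if its width is at most $|K|+1$ and it contains neither $B_3$ nor $B_4$. Here a copy is allowed to lack some relations. This classifies all $K$-linear posets for $|K|\le4$. For disjoint chains we obtain the answer over every field. In particular, the theorem on three flags extends to three flags and a vector if $|K|\ge3$, and has counterparts for two flags and three vectors if $|K|\ge4$ and for one flag and five vectors if $|K|\ge5$. The form of the answer recalls Kleiner's theorem [13] on posets of finite representation type, although those posets all have width at most three.

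The key is that a representation can be built one element at a time without revising earlier choices. After describing the obstructions in Section 2, we analyze this greedy procedure in Section 3. Each vector is found by moving along a sequence of lines, in the spirit of Deodhar's decomposition [4]. Section 4 shows that the absence of $B_3$ and $B_4$ provides a suitable order of the elements. Section 5 contains the characterization and its consequences, and Section 6 discusses width six.

We have not classified the general posets of width six over fields with at least five elements. This is the only case left open.

## 2 Matroids on Posets

All posets are finite, and subsets carry the induced order. We write $\mathcal D(P)$ for the lattice of ideals (down-closed subsets) of $P$, ${\downarrow}S$ for the ideal generated by $S$, and $\operatorname{inc}(x)$ for the set of elements incomparable with $x$. The *width* $w(P)$ is the largest size of an antichain. By Dilworth's theorem [5], $P$ can be partitioned into $w(P)$ chains.

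### 2.1 Rank Functions and Representations

A *matroid on $P$* is a function $\rho:\mathcal D(P)\to\mathbb N$ such that for all ideals $I,J$,

(R$_0$) $\rho(\emptyset)=0$;

(R$_1$) $\rho(I)\le\rho(J)\le\rho(I)+|J\setminus I|$ if $I\subseteq J$;

(R$_2$) $\rho(I\cap J)+\rho(I\cup J)\le\rho(I)+\rho(J)$.

These are the rank functions of the $\mathcal D$-matroids of [9]. By [9, Section 6.2], the *Dilworth completion*

$$\tilde\rho(X)=\min_{I\in\mathcal D(P)}\{\rho(I)+|X\setminus I|\}\qquad(X\subseteq P)$$

is the rank function of a classical matroid and agrees with $\rho$ on ideals.

Given vectors $v_e$ $(e\in P)$ in a $K$-vector space $V$, let $V_S$ be the span of $\{v_e\mid e\in S\}$. The vectors *represent* $\rho$ if

$$\dim V_I=\rho(I)\quad\text{for all }I\in\mathcal D(P).$$

So $\rho$ has a representation exactly when it is the restriction of some $K$-representable classical matroid. We call $P$ *$K$-linear* if every matroid on $P$ has a representation over $K$.

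For an ideal $D$, the *contraction* $I\mapsto\rho(D\cup I)-\rho(D)$ is a matroid on $P\setminus D$. A representation of $\rho$ induces one of the contraction in $V/V_D$.

**Example 2.1** *If $P$ is a disjoint union of chains, a representation assigns a flag of subspaces to each chain, and $\rho$ prescribes the dimensions of all sums of members of these flags. A one-element chain contributes a single vector.*

### 2.2 Containment

We say that $P$ *contains* $Q$ if there is an injection $\varphi:Q\to P$ with

$$\varphi(x)<\varphi(y)\quad\Longrightarrow\quad x<y.$$

The image is a *copy* of $Q$. It may have fewer relations than $Q$, but not more.

**Lemma 2.1** *If $P$ is $K$-linear and contains $Q$, then $Q$ is $K$-linear.*

*Proof.* Identify the elements of $Q$ with their images. Given a matroid $\rho$ on $Q$, represent the matroid $I\mapsto\tilde\rho(I\cap Q)$ on $P$. For $e\notin Q$, the ideals ${\downarrow}e$ and ${\downarrow}e\setminus e$ have the same rank, so $v_e$ is spanned by the vectors of smaller elements. By induction, $V_I=V_{I\cap Q}$ for all $I\in\mathcal D(P)$. If $J\in\mathcal D(Q)$, the ideal $I$ of $P$ generated by $J$ satisfies $I\cap Q=J$. Hence $\dim V_J=\dim V_I=\rho(J)$. $\diamond$

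**Corollary 2.1** *If $P$ is $K$-linear, then $w(P)\le\min\{6,|K|+1\}$.*

*Proof.* The matroids on an antichain are the classical ones. For finite $K$, the uniform matroid $U_{2,|K|+2}$ is not $K$-representable. On seven elements, the Fano matroid requires characteristic two, and the non-Fano matroid excludes it [14]. $\diamond$

### 2.3 Obstructions

For $k\ge3$, let $Q_k$ have the elements $a_i,b_i$ $(i\in\mathbb Z_k)$ and the relations

$$a_j<b_i\quad\Longleftrightarrow\quad j\notin\{i,i+1\}.$$

Let $B_k$ be the disjoint union of $Q_k$ and a chain $c<d$. Thus $Q_3$ consists of three two-element chains, and $Q_4$ is the *crown* whose comparability graph is an 8-cycle.

We use the standard construction of sparse paving matroids [14]. If some $r$-subsets of a set with more than $r$ elements pairwise share at most $r-2$ elements, then the remaining $r$-subsets are the bases of a matroid.

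**Lemma 2.2** *$B_k$ is not $K$-linear for any field $K$.*

*Proof.* Put $A=\{a_1,\dots,a_k\}$ and consider the ideals

$$G_i=(A\setminus a_i)\cup\{b_{i-1},b_i\},\qquad H_i={\downarrow}b_i\cup\{c,d\}.$$

They have $k+1$ elements and pairwise share at most $k-1$. Take the matroid of rank $k+1$ whose non-bases are $G_1,\dots,G_k,H_1,\dots,H_{k-1}$. Suppose that its restriction to $\mathcal D(B_k)$ is represented, and identify elements with their vectors.

The ideal $A\cup c$ is a basis. Modulo the vectors of the elements below $b_i$, write

$$b_i\equiv\alpha_ia_i+\beta_ia_{i+1}+\gamma_ic.$$

The ideals $A\cup b_i$ and $(A\setminus a_i)\cup\{b_i,c\}$ are bases, so $\gamma_i\ne0$ and $\alpha_i\ne0$. Rescaling first the $b_i$ and then the $a_i$, we may assume $\gamma_i=\alpha_i=1$. The dependence of $G_i$ now gives $\beta_{i-1}=1$.

Hence $H_i$ is dependent if and only if the coordinates of $d$ at $a_i$ and $a_{i+1}$ agree. This holds for $i=1,\dots,k-1$, and therefore for $i=k$. But $H_k$ is a basis. $\diamond$

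**Remark.** *For $k=3$ this is the Vámos matroid. Cancellation around a cycle is a familiar source of incidence theorems (cf. [11]). What matters here is that the argument uses only ideals.*

Call a subset of a poset *loose* if each of its elements is comparable with at most one other of its elements. We note:

(L$_1$) A poset contains $Q_3$ (resp. $B_3$) if and only if it has a loose set of size six (resp. eight).

(L$_2$) A copy of $Q_4$ without a loose set of size six has all the relations of $Q_4$.

Indeed, if a relation is missing in (L$_2$), the comparability graph lies in a path on eight vertices. Deleting the third and sixth vertex leaves a loose set.

## 3 Greedy Coordinatization

### 3.1 The Extension Property

Let $\rho$ be a matroid on $P$. Let $e_1,\dots,e_n$ be a linear extension of $P$, and put $P_j=\{e_1,\dots,e_j\}$. Consider the following procedure.

- INITIALIZE: $V\leftarrow K^{\rho(P)}$;
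- ITERATE: For $j=1,\dots,n$, choose any $v_{e_j}\in V$ such that $v_{e_1},\dots,v_{e_j}$ represent $\rho$ on $P_j$;
- OUTPUT the vectors $v_e$.

For a poset $Y$, let $Y\cup z$ arise by adding an element $z$ incomparable with all of $Y$. We say that $Y$ has the *extension property* over $K$ if

(EP) for every matroid $\rho$ on $Y\cup z$, every representation of $\rho$ on $Y$ in a $K$-space of dimension at least $\rho(Y\cup z)$ extends to $Y\cup z$.

The linear extension is *$K$-admissible* if each poset $Y_j=\operatorname{inc}(e_j)\cap P_j$ satisfies (EP) over $K$.

**Lemma 3.1** *Along a $K$-admissible linear extension, the procedure never gets stuck. In particular, a poset with such an extension is $K$-linear.*

*Proof.* Put $z=e_j$ and $D={\downarrow}z\setminus z$. The ideals of $P_j$ that contain $z$ are the sets $D\cup I\cup z$ with $I\in\mathcal D(Y_j)$. So a vector may be chosen for $z$ exactly when its image in $V/V_D$ extends the representation of the contraction by $D$ from $Y_j$ to $Y_j\cup z$. Such a vector exists by (EP). $\diamond$

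### 3.2 Lifting a Vector

Fix a matroid $\rho$ on $Y\cup z$ and a representation of $\rho$ on $Y$. An ideal $I$ of $Y$ *spans* $z$ if $\rho(I\cup z)=\rho(I)$. By (R$_2$), every larger ideal then spans $z$. A vector $u$ is *correct at $I$* if

$$u\in V_I\quad\Longleftrightarrow\quad I\text{ spans }z.$$

The possible choices for $v_z$ are the vectors that are correct at all ideals of $Y$.

Let $a$ be a minimal element of $Y$ and put $X=\operatorname{inc}(a)\cap Y$. The ideals of $Y$ that avoid $a$ are the ideals of $X$. Throughout this subsection we assume

(N) $X$ has no loose set of size four.

Then $w(X)\le3$. Moreover, for ideals $I,J$ no element of $I\setminus J$ is comparable with an element of $J\setminus I$. Hence

$$\min\{|I\setminus J|,\,|J\setminus I|\}\le1\quad\text{for all }I,J\in\mathcal D(X).\tag{1}$$

Suppose that $u$ is correct at all ideals containing $a$. Then so is

$$u_t=u+tv_a\qquad(t\in K).$$

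An ideal $I$ of $X$ is of one of three kinds.

- $I\cup a$ does not span $z$. Then $I$ does not span $z$, and no $u_t$ lies in $V_I$.
- $I\cup a$ spans $z$ and $\rho(I\cup a)=\rho(I)$. Then $I$ spans $z$, and every $u_t$ lies in $V_I$.
- $I\cup a$ spans $z$ and $\rho(I\cup a)=\rho(I)+1$. Then $u_t\in V_I$ for exactly one value $t=t_I$.

Every $u_t$ is correct at the ideals of the first two kinds. We call those of the third kind *active*. Join two active ideals if one contains the other, and call the connected components of the resulting graph *classes*. The classes depend only on $\rho$ and $a$. The next lemma says that they account for all coincidences among the values $t_I$.

**Lemma 3.2** *Two active ideals $I,J$ satisfy $t_I=t_J$ if and only if they lie in the same class. The active ideals that span $z$, if there are any, form a single class.*

*Proof.* Let first $I\subseteq J$ be active. Clearly $t_I=t_J$, and $J$ spans $z$ if $I$ does. If $J$ spans $z$, then $\rho(J\cup z\cup a)=\rho(J\cup z)+1$, and (R$_2$) gives

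$$\rho(I\cup z)+1\le\rho(I\cup z\cup a)=\rho(I)+1.$$

So $I$ spans $z$. Thus both the value $t_I$ and the property of spanning $z$ are constant on classes.

Now let $I,J$ be active, and assume that $t_I=t_J$ or that both span $z$. It suffices to show that $N=I\cap J$ or $I\cup J$ is active. Suppose $N$ is not. By (1) we may assume $I=N\cup e$. Since $v_a\notin V_N$, the ideal $N$ is of the first kind.

If $t_I=t_J=t$, then $u_t\in V_{N\cup e}\setminus V_N$, and so $v_e\in V_N+Ku_t\subseteq V_J$. If both ideals span $z$, then $\rho(I\cup z)\le\rho(N)+1=\rho(N\cup z)$, and (R$_2$) gives

$$\rho(J\cup e\cup z)\le\rho(J\cup z)=\rho(J).$$

Again $v_e\in V_J$. In either case $V_{I\cup J}=V_J$ does not contain $v_a$, so $I\cup J$ is active. $\diamond$

**Lemma 3.3** *The number $m$ of classes is at most $\max\{1,w(X)\}$.*

*Proof.* Choose ideals $I_1,\dots,I_m$ from the different classes with $|I_1|\le\dots\le|I_m|$. None contains another, so $m\le1$ if $w(X)\le1$. In general, (1) gives

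$$|I_i\setminus I_j|=1\qquad(i<j).\tag{2}$$

Partition $X$ into $w(X)$ chains. We observe:

($*$) No three of the $I_i$ agree outside two of the chains.

Otherwise their numbers of elements in these two chains could be arranged as $x_1<x_2<x_3$ and $y_1>y_2>y_3$, and the outer two ideals would violate (1). This settles $w(X)=2$.

Suppose $w(X)=3$ and $m\ge4$. Let $I_1\setminus I_4=\{e\}$, and let $C$ be the chain containing $e$. Consider $i\le4$. If $e\notin I_i$, then $I_1\setminus I_i=\{e\}$, so $I_i\cap C=\{x\in C\mid x<e\}$. If $e\in I_i$, then $I_i\setminus I_4=\{e\}$, so $I_i\cap C=\{x\in C\mid x\le e\}$. By ($*$), exactly one of $I_2,I_3$ contains $e$.

Assume $e\in I_3$. The element $f$ of $I_1\setminus I_3$ differs from $e$, so it lies in $I_2$ and in $I_4$. By (2),

$$I_2\setminus f\subseteq I_3\setminus e\subseteq I_4.$$

Thus $I_2\subseteq I_4$, a contradiction.

Assume $e\in I_2$. With $N=I_3\cap I_4$, (2) gives $I_1\cup I_2\subseteq N\cup e$. The space $L=Ku+Kv_a$ has dimension two, since otherwise some $u_t$ would vanish and all values $t_I$ would coincide. The spaces $V_{I_1},\dots,V_{I_4}$ meet $L$ in four distinct one-dimensional subspaces. Hence $V_N\cap L=0$, whereas $L\subseteq V_N+Kv_e$. This is impossible. $\diamond$

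Together, the two lemmas give:

**Proposition 3.1** *Assume* (N)*, and let $u$ be correct at all ideals containing $a$. If some active ideal spans $z$, then $u_t$ is correct at all ideals of $Y$ for exactly one $t\in K$. Otherwise this holds for all but exactly $m$ values of $t$, where $m\le\max\{1,w(X)\}\le3$ is the number of classes.* $\diamond$

## 4 Loose Sets and Maximal Elements

We now show that suitable elements $a$ and $z$ exist. The arguments of this section concern posets only.

### 4.1 Types

Let $R$ be a non-empty poset with set $Z$ of maximal elements. The *type* of $x\in R\setminus Z$ is

$$U(x)=\{z\in Z\mid x<z\}.$$

Types can only shrink as one moves up. Hence elements whose types are incomparable under inclusion are themselves incomparable. Also, $x\in\operatorname{inc}(z)$ if and only if $z\notin U(x)$. We further have:

(T$_1$) If $U(x)=\{z\}$, then $x$ is incomparable with all of $\operatorname{inc}(z)$.

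(T$_2$) If all types have at least two elements and $U(x)=\{z,z'\}$, then $x$ is incomparable with all of $\operatorname{inc}(z)\setminus z'$.

Indeed, in both cases every element below $x$ is below $z$, and every non-maximal element above $x$ has the type $U(x)$.

**Lemma 4.1** *Let $k\ge3$ and $w(R)\le k$, and assume that all types have at least two elements. For each $z\in Z$, let $A_z\subseteq\operatorname{inc}(z)\setminus Z$ be an antichain with $|A_z|\ge k-2$. Then $|Z|=k$ and $|A_z|=k-2$ for all $z$. Moreover, there is a loopless 2-regular multigraph $\Gamma$ on $Z$ such that every edge is a type and every type contains an edge.*

*Proof.* Put $n=|Z|$, so $2\le n\le k$. Partition $R\setminus Z$ into $l\le k$ chains, with top elements $y_1,\dots,y_l$. The $j$th chain meets $A_z$ at most once, and only if $z\notin U(y_j)$. Therefore

$$n(k-2)\le\sum_{z\in Z}|A_z|\le\sum_{j=1}^l\bigl(n-|U(y_j)|\bigr)\le l(n-2)\le k(n-2).$$

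This forces $n=k$ and equality throughout. So $l=k$, every $U(y_j)$ has two elements, and each $z$ is missed by exactly $|A_z|=k-2$ of these sets. Take them as the edges of $\Gamma$. $\diamond$

### 4.2 Width Four

**Proposition 4.1** *Let $Y$ be a non-empty poset of width at most four that contains neither $Q_3$ nor $Q_4$. Then $Y$ has a minimal element $a$ such that $\operatorname{inc}(a)$ has no loose set of size four.*

*Proof.* Since $Q_3$ and $Q_4$ are self-dual, we may look for a maximal element instead. Suppose that for every $z\in Z$ there is a loose set $W_z\subseteq\operatorname{inc}(z)$ of size four.

If $U(x)=\{z\}$, then $W_z\cup\{x,z\}$ is loose by (T$_1$), contrary to (L$_1$). So all types have at least two elements.

We claim that $W_z\setminus Z$ contains two incomparable elements. It is non-empty because $|Z\setminus z|\le3$. If it is a chain, it has $j\in\{1,2\}$ elements. Let $x$ be one of them. The subsets $U(x)$ and $W_z\cap Z$ of $Z\setminus z$ share at least $2+(4-j)-3=3-j$ elements. So $x$ is comparable with at least $(3-j)+(j-1)=2$ other elements of $W_z$, which is impossible.

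Lemma 4.1 now applies with $k=4$. If $\Gamma$ is a 4-cycle, then $Z$ and four elements having its edges as types form the crown $Q_4$. So we may assume that $Z=\{1,2,3,4\}$ and that every type contains $\{1,2\}$ or $\{3,4\}$.

The types in $W_4\setminus Z$ contain $\{1,2\}$ and avoid $4$. Since $|W_4\setminus Z|\ge2$, looseness gives $1,2\notin W_4$, and hence $|W_4\setminus Z|\ge3$. Likewise $W_1\setminus Z$ has at least three elements, whose types contain $\{3,4\}$ and avoid $1$. The union of these two sets is loose and has at least six elements, a contradiction. $\diamond$

### 4.3 Width Five

**Proposition 4.2** *Let $P$ be a non-empty poset of width at most five that contains neither $B_3$ nor $B_4$. Then $P$ has a maximal element $z$ such that $\operatorname{inc}(z)$ contains neither $Q_3$ nor $Q_4$.*

*Proof.* Suppose not. By (L$_1$) and (L$_2$), each $\operatorname{inc}(z)$ with $z\in Z$ has a subset $W_z$ that is either a loose set of size six or a crown with all its relations. If $U(x)=\{z\}$, then $W_z\cup\{x,z\}$ is a copy of $B_3$ or $B_4$ by (T$_1$). So all types have at least two elements. If $\{z,z'\}$ is a type, then (T$_2$) yields:

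(i) $z'\in W_z$;

(ii) no three elements of type $\{z,z'\}$ form a loose set.

For (i), we would otherwise obtain $B_3$ or $B_4$ as before. For (ii), note that $W_z\setminus z'$ has a loose subset of size five, which the three elements would extend to one of size eight.

We claim that $W_z\setminus Z$ contains an antichain of size three. In a crown, the lower elements even give one of size four. So let $W_z$ be loose and suppose the claim fails. Then at most two components of the comparability graph of $W_z$ meet $W_z\setminus Z$. Hence this graph has two isolated vertices $z_1,z_2\in Z$. The set $W_z\setminus Z$ has at least two elements, and their types avoid $z,z_1,z_2$. So $|Z|=5$, and they all have the same type $\{z_3,z_4\}$. Looseness gives $z_3,z_4\notin W_z$. Thus $|W_z\setminus Z|=4$, contrary to (ii).

Lemma 4.1 now applies with $k=5$. It shows that no $\operatorname{inc}(z)\setminus Z$ has an antichain of size four. So every $W_z$ is loose, with $|W_z|=6$ and $|W_z\setminus Z|\ge3$. Write $Z=\{1,\dots,5\}$. There are two possibilities for $\Gamma$.

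*Case 1: $\Gamma$ is the cycle $1,2,3,4,5$.* By (i), $W_5$ contains $1$ and $4$. At most one element of $W_5$ lies below each of them, and all other elements of $W_5\setminus Z$ have type $\{2,3\}$.

Suppose at most one element has that type. Then $W_5\setminus Z$ has exactly three elements, among them $y<1$ and $y'<4$. The type of $y$ avoids $4$ and $5$ and contains an edge, so $y<2$. Similarly $y'<3$. Looseness gives $2,3\notin W_5$, and so $|W_5|=5$, which is false.

Hence two elements have type $\{2,3\}$. By symmetry the same holds for every edge. These ten elements form a loose set, a contradiction.

*Case 2: $\Gamma$ is a triangle on $\{1,2,3\}$ together with a double edge $\{4,5\}$.* By (i), $W_1$ contains $2$ and $3$. So each type in $W_1\setminus Z$ has at most one element in $\{1,2,3\}$ and therefore contains $\{4,5\}$. Looseness gives $4,5\notin W_1$, whence $|W_1\setminus Z|=4$.

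Each type in $W_4\setminus Z$ avoids $4$ and therefore has at least two elements in $\{1,2,3\}$. If $W_4$ contained two of $1,2,3$, one of them would lie above two elements of $W_4\setminus Z$. So $|W_4\setminus Z|\ge4$.

The types in $W_1\setminus Z$ are incomparable with those in $W_4\setminus Z$. The union of the two sets is thus loose and has at least eight elements, a contradiction. $\diamond$

## 5 Linear Posets

### 5.1 The Characterization

**Lemma 5.1** *If $w(Y)\le\min\{4,|K|\}$ and $Y$ contains neither $Q_3$ nor $Q_4$, then $Y$ satisfies* (EP) *over $K$.*

*Proof.* We use induction on $|Y|$. If $Y=\emptyset$, take $v_z=0$ when $\rho(z)=0$, and any non-zero vector otherwise.

If $Y\ne\emptyset$, choose $a$ by Proposition 4.1, so that (N) holds. Apply the induction hypothesis to $Y\setminus a$ and the contraction by $a$, represented in $V/Kv_a$. Any preimage $u$ of the resulting vector is correct at all ideals containing $a$. Since

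$$m\le\max\{1,w(Y)-1\}<|K|,$$

Proposition 3.1 provides a vector that is correct at all ideals. $\diamond$

**Theorem 5.1** *Let $P$ be a poset of width at most five and $K$ a field. The following are equivalent:*

(a) *$P$ is $K$-linear;*

(b) *$w(P)\le|K|+1$, and $P$ contains neither $B_3$ nor $B_4$;*

(c) *$P$ has a $K$-admissible linear extension.*

*Proof.* Lemmas 2.1 and 2.2 and Corollary 2.1 show that (a) implies (b). Lemma 3.1 shows that (c) implies (a).

Assume (b) with $P\neq\emptyset$, and choose $z$ by Proposition 4.2. The width of $\operatorname{inc}(z)$ is at most $w(P)-1\le\min\{4,|K|\}$, so $\operatorname{inc}(z)$ satisfies (EP) by Lemma 5.1. The poset $P\setminus z$ inherits (b) and, by induction, has a $K$-admissible linear extension. Appending $z$ gives (c). $\diamond$

For $|K|\le4$, Corollary 2.1 makes the hypothesis on the width superfluous. Since a copy of $B_k$ has width at least $k+1$, we obtain:

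**Corollary 5.1** *An arbitrary finite poset $P$ is*

- *$\mathbb F_2$-linear if and only if $w(P)\le3$;*
- *$\mathbb F_3$-linear if and only if $w(P)\le4$ and $P$ does not contain $B_3$;*
- *$\mathbb F_4$-linear if and only if $w(P)\le5$ and $P$ contains neither $B_3$ nor $B_4$.*

*In each case $P$ is then linear over every field with at least as many elements.* $\diamond$

Both obstructions are needed. The poset $B_3$ has width four and too few elements to contain $B_4$. The poset $B_4$ has width five, and its largest loose sets have seven elements.

### 5.2 Counting Representations

Every representation is a possible output of the greedy procedure, so the procedure also counts them.

**Theorem 5.2** *Let $P$ have width at most five and contain neither $B_3$ nor $B_4$. For every matroid $\rho$ on $P$, with $r=\rho(P)$, there are integers $n_0,n_1,n_2,n_3\ge0$ such that, for every prime power $q$, the number of representations of $\rho$ in $\mathbb F_q^{\,r}$ is*

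$$q^{n_0}(q-1)^{n_1}(q-2)^{n_2}(q-3)^{n_3}\prod_{i=1}^r(q^i-1).$$

*Proof.* The elements $z$ and $a$ in the proofs of Theorem 5.1 and Lemma 5.1 can be chosen from $P$ alone. Fix them, and count the choices for $v_{e_j}$ once the earlier vectors are given.

The base of the induction in Lemma 5.1 offers $q^{r-\rho(P_{j-1})}-1$ choices if $\rho(P_j)>\rho(P_{j-1})$, and one otherwise. Over all $j$, these give the factors $q^i-1$. A lifting step with $v_a=0$ in the current quotient changes nothing. By Proposition 3.1, any other lifting step multiplies the count by $1$ or by $q-m$. The passage from $V/V_D$ to $V$ in Lemma 3.1 multiplies it by $q^{\rho(D)}$.

Which case occurs, and the number $m$, are determined by $\rho$. They depend neither on the field nor on earlier choices. Over an infinite field every step is reached, so Proposition 3.1 gives $m\le3$ throughout. Multiplying the counts yields the formula. If the procedure gets stuck over $\mathbb F_q$, the corresponding factor is zero. $\diamond$

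### 5.3 The Dilworth Completion

Over an infinite field, our results also apply to classical matroids. Recall that a flat is *cyclic* if it is a union of circuits.

**Corollary 5.2** *Let $P$ have width at most five and contain neither $B_3$ nor $B_4$. Every classical matroid on $P$ whose cyclic flats are ideals is representable over every infinite field.*

*Proof.* Let $r$ be its rank function and $\rho$ the restriction to ideals. We have $r(X)=\min_F\{r(F)+|X\setminus F|\}$, taken over all subsets $F$, and the minimum is attained at a cyclic flat. Hence $r=\tilde\rho$.

Represent $\rho$ and choose vectors $u_e\in V_{{\downarrow}e}$. By Rado's theorem [15] on independent transversals, the largest possible rank of $(u_e)_{e\in X}$ is

$$\min_{S\subseteq X}\{\dim V_{{\downarrow}S}+|X\setminus S|\}=\tilde\rho(X).$$

Over an infinite field, a generic choice attains these maxima for all $X$ at once. $\diamond$

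The passage to generic vectors is standard (*cf.* [2, Section 7]). Corollary 5.2 extends the representability of matroids with three classes of interchangeable elements [10], whose cyclic flats are ideals of three disjoint chains.

## 6 Posets of Width Six

### 6.1 Forests and Interval Orders

**Lemma 6.1** *If $|K|\ge5$, an antichain $Y$ of five elements satisfies* (EP) *over $K$.*

*Proof.* Here $\rho$ is a classical matroid $M$ on six elements. The choice of $v_z$ is clear if $z$ is a loop, is parallel to an element of $Y$, or is not spanned by $Y$. Exclude these cases and work in $V_Y$.

If $\rho(Y)=2$, take a new point of the projective line, which has at least six points. If $\rho(Y)\ge4$, the dual of $M$ has rank at most two, so $M$ is $K$-representable. Moreover, $Y$ contains at most one circuit, so its representation is unique up to linear isomorphism and rescaling of the vectors. Hence the given one extends.

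Let $\rho(Y)=3$. At most five points of a projective plane are given. We need a new point that lies on prescribed lines spanned by them and on no other such line. Two lines through a new point share no given point, both in $M$ and in the plane. So in either setting a new point lies on at most two spanned lines.

If two lines are prescribed, take their intersection. If one line is prescribed, avoid the given points on it and its intersections with the lines spanned by the other given points. This excludes at most five points.

Suppose no line is prescribed. If there are five given points with no three collinear, they lie on a non-degenerate conic, and we take a sixth point of it. Otherwise there is a given point $g$ such that the others span at most four lines. Choose a line through $g$ that contains no other given point, and on it a point other than $g$ that avoids those four lines. $\diamond$

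A poset is a *forest* if the elements above any given element form a chain. It is an *interval order* if the sets ${\downarrow}x\setminus x$ are linearly ordered by inclusion.

**Theorem 6.1** *Let $P$ be a forest or an interval order, and $K$ any field. Then $P$ is $K$-linear if and only if $w(P)\le\min\{6,|K|+1\}$ and $P$ does not contain $B_3$.*

*Proof.* Necessity was shown in Section 2. Assume the conditions hold. Both classes are closed under taking subposets, and the crown belongs to neither. By (L$_2$), a copy of $B_4$ would therefore yield a loose set of size eight. So $P$ does not contain $B_4$.

By induction and Lemma 3.1, it suffices to find a maximal element $z$ such that $\operatorname{inc}(z)$ satisfies (EP). For $w(P)\le5$ this was done in Theorem 5.1. So let $w(P)=6$, and hence $|K|\ge5$.

In an interval order, choose $z$ with ${\downarrow}z\setminus z$ largest. Every non-maximal element is below $z$. So $z$ is maximal and $\operatorname{inc}(z)$ is an antichain of at most five elements, to which Lemma 5.1 or Lemma 6.1 applies.

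In a forest, suppose some component has width at least two, and let $z$ be its top element. Then $\operatorname{inc}(z)$ has width at most four, and by (T$_1$) it contains neither $Q_3$ nor $Q_4$. So Lemma 5.1 applies. Otherwise $P$ consists of six chains. Since $P$ does not contain $B_3$, five of them are single elements. Take the top of the sixth and apply Lemma 6.1. $\diamond$

**Corollary 6.1** *A disjoint union of $s$ one-element chains and $t$ longer chains is $K$-linear if and only if*

$$s+2t\le7\quad\text{and}\quad s+t\le\min\{6,|K|+1\}.$$

$\diamond$

### 6.2 A Further Obstruction

Theorem 5.1 does not extend to all posets of width six. For $i\in\mathbb Z_3$, let $T_i$ consist of an antichain $L_i=\{p_i,q_i\}$ placed entirely below an antichain $\{r_i,s_i\}$. Let $T$ be the disjoint union of $T_1,T_2,T_3$.

**Proposition 6.1** *The poset $T$ has width six, contains neither $B_3$ nor $B_4$, and is not $K$-linear for any field $K$.*

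*Proof.* Each $T_i$ has width two, and a loose set has at most two elements in each $T_i$. Any ten elements include some $T_i$, whose comparability graph is a 4-cycle, and that of $B_4$ has no 4-cycle. This proves the first two assertions.

For $\{i,j,k\}=\{1,2,3\}$ consider the ideals

$$T_i\cup\{p_j,p_k\},\quad T_i\cup\{q_j,q_k\},\quad L_j\cup L_k\cup\{r_j,r_k\},\quad L_j\cup L_k\cup\{s_j,s_k\}.$$

These twelve sets of size six pairwise share at most four elements. Take the matroid of rank six whose non-bases are all of them except $S=L_1\cup L_2\cup\{s_1,s_2\}$. Suppose that its restriction to $\mathcal D(T)$ is represented.

The vectors span $V_1\oplus V_2\oplus V_3$, where $V_i=V_{L_i}$. Write $x^j$ for the component of $v_x$ in $V_j$. Since $T_i\cup L_k$ is a basis, $r_i^j$ and $s_i^j$ form a basis of $V_j$. Define isomorphisms $\phi_i:V_{i+1}\to V_{i+2}$ by

$$r_i^{i+1}\mapsto r_i^{i+2},\qquad s_i^{i+1}\mapsto s_i^{i+2}.$$

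Then $V_{T_i}$ is the sum of $V_i$ and the graph of $\phi_i$. The first two kinds of non-bases say that, up to scalars, $\phi_i$ takes the vectors of $p_{i+1},q_{i+1}$ to those of $p_{i+2},q_{i+2}$, respectively. The third kind says that $r_j^i$ and $r_k^i$ are proportional.

Hence $\psi=\phi_1\phi_3\phi_2:V_3\to V_3$ has the eigenvectors $v_{p_3}$, $v_{q_3}$ and $r_2^3$. They are pairwise independent, because the ideals $L_1\cup L_2\cup\{r_2,p_3\}$ and $L_1\cup L_2\cup\{r_2,q_3\}$ are bases. So $\psi$ is a scalar. The two non-bases of the fourth kind show that $\psi(s_2^3)$ is proportional to $s_1^3$. Thus $S$ is dependent, a contradiction. $\diamond$
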